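# Sharp overrelaxation ranges of a projected fixed-point method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gauss–Seidel type projected fixed-point method of Kumar, Deepmala and Das for $HLCP(A,B,q)$ contains a relaxation factor $\omega$. Its known convergence conditions require $\omega<2/(1+\rho_A)$, where $\rho_A$ is the Jacobi spectral radius of the comparison matrix of $A$. We prove a criterion that goes beyond this bound. For symmetric $A$ we determine the exact range of $\omega$ on two classes, in which numbers $0<\tau\le\rho<1$ bound the scaled off-diagonal parts of $B$ and $A$ respectively. The range is $\omega<2/(1+\rho\tau)$ when the bounds are row sums, $A$ dominates $B$ entrywise, and their signs agree below the diagonal. It is $\omega<2/(1+\rho\tau/\sqrt{1-\tau^2})$ when $\rho$ bounds twice a numerical radius, $\tau$ bounds a spectral norm, and $\rho^2+\tau^2<1$. On the first class, for $\rho\ge1/2$, we also find the best worst-case convergence rate up to absolute constants.

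## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $HLCP(A,B,q)$ asks for $x,y\in\mathbb R^n$ with
$$By-Ax=q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1}$$
The choice $B=I$ gives the linear complementarity problem (LCP). The horizontal form occurs in piecewise linear networks [6] and in lubrication [7]. For its unique solvability, see [14].

Mezzadri and Galligani introduced projected splitting methods [11] and modulus-based splitting methods [12] for (1). The latter were studied further for $H_+$-matrices in [16]. Kumar, Deepmala and Das [9] carried the fixed-point methods of Fang [5] over to (1). Their Gauss–Seidel type method performs an overrelaxed sweep in $x$ and a Jacobi step in $y$. For a constant relaxation factor $\omega$, their convergence conditions [9, Theorems 3.4, 3.5 and Corollary 1] require
$$0<\omega<\frac{2}{1+\rho_A}. \tag{2}$$
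As in the work of Ahn [1] on the LCP, the error is majorized by means of a nonnegative matrix. This technique cannot go beyond (2), even for the LCP [13, Theorem 5.2]. The bound in (2) is close to $1$ when $\rho_A$ is close to $1$, and all the parameters tested in [9] violate it. For $B=I$ and symmetric positive definite $A$, Cryer [4] obtained the range $0<\omega<2$ from the descent of a quadratic objective. Such an objective is not available for (1) in general.

This raises the question of how much overrelaxation is possible when $B$ is not diagonal. We answer it as follows. The classes $\mathcal D(\rho,\tau)$ and $\mathcal S(\rho,\tau)$, with $0<\tau\le\rho<1$, are specified in Definition 2.4. In both, $A$ is symmetric after a diagonal scaling.

1. Theorem 3.1 is a convergence criterion that does not need symmetry. It contains the case of [9, Theorem 3.5] that the proof in [9] establishes, namely upper triangular $B$. Some assumption on the lower part of $B$ is necessary in that theorem (Remark 3.1).
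2. On the diagonally dominant class $\mathcal D(\rho,\tau)$, where $A$ dominates $B$ and their signs agree below the diagonal, the exact range is $\omega<2/(1+\rho\tau)$.
3. The class $\mathcal S(\rho,\tau)$ has no sign, domination or $H$-matrix assumption. Its exact range is $\omega<2/(1+\rho\tau/\sqrt{1-\tau^2})$ if $\rho^2+\tau^2<1$, and is empty otherwise.
4. On $\mathcal D(\rho,\tau)$ with $\rho\ge1/2$, the best worst-case convergence factor over all constant $\omega$ is $1-\Theta\big((1-\rho)/(\tau+\sqrt{1-\rho})\big)$. For $\omega<2/(1+\rho)$ the worst-case factor is at least $1-16(1-\rho)$.

Here "exact" refers to convergence on the whole class. An individual pair may allow a larger factor.

Sect. 2 fixes the notation and recalls the method. The results are proved in Sect. 3. In Sect. 4 we evaluate the bounds on the test problems of [9], and Sect. 5 concludes the paper.

## 2 Preliminaries

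Throughout, $A=(a_{ij})$ and $B=(b_{ij})$ have positive diagonal parts $D_A$ and $D_B$. We write $A=D_A-L_A-U_A$, with $L_A$ strictly lower and $U_A$ strictly upper triangular. The spectral radius of $D_A^{-1}|L_A+U_A|$ is denoted by $\rho_A$. For any matrix $M$, the strictly lower and upper parts are $M_L$ and $M_U$.

Absolute values and inequalities are taken entrywise, and $s_\pm=\max\{0,\pm s\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The numerical radius is $\operatorname{nr}(M)=\max\{|u^*Mu|:u\in\mathbb C^n,\ \|u\|=1\}$.

**Definition 2.1** [3] A matrix $M$ with nonpositive off-diagonal entries is an *$M$-matrix* if $Mv>0$ for some $v>0$. In that case $M^T$ is also an $M$-matrix. The matrix $A$ is an *$H_+$-matrix* if $D_A-|L_A+U_A|$ is an $M$-matrix, or equivalently if $\rho_A<1$.

**Lemma 2.1** (Ando [2]) *If $\rho>0$ and $2\operatorname{nr}(M)\le\rho$, then there is a Hermitian matrix $Z$ for which*
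$$\begin{pmatrix}\frac\rho2I+Z&M\\M^*&\frac\rho2I-Z\end{pmatrix}$$
*is positive semidefinite.*

**Lemma 2.2** *If (1) has at most one solution for every $q$, then it has exactly one for every $q$.*

*Proof* The continuous map $\Phi(s)=Bs_--As_+$ is injective, so its range is open by invariance of domain. It is positively homogeneous and vanishes only at $0$. Hence $\|\Phi(s)\|\ge c\|s\|$ for some $c>0$, and the range is closed. Thus $\Phi$ is onto. ∎

**Method 2.1** [9, Method 3.2] Choose positive diagonal matrices $\phi_1,\phi_2$ and $s^0\in\mathbb R^n$. For $k\ge0$ compute the components of $s^{k+1}$ in increasing order from
$$D_B\phi_2s^{k+1}=(D_B-B)\phi_2s^k+\big(B\phi_2-(D_A-U_A)\phi_1\big)s^k_++L_A\phi_1s_+^{k+1}-q.$$
The iterates are $x^k=\phi_1s_+^k$ and $y^k=\phi_2s_-^k$.

Put $\Omega=\operatorname{diag}(\omega_i)=D_A\phi_1(D_B\phi_2)^{-1}$. The method then reads
$$D_A\big(\Omega^{-1}x^{k+1}+(I-\Omega^{-1})x^k\big)-D_By^{k+1}=L_Ax^{k+1}+U_Ax^k-(D_B-B)y^k-q. \tag{3}$$
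Equation (3) determines the nonnegative complementary pair $(x^{k+1},y^{k+1})$ uniquely. Every nonnegative complementary pair is a possible starting point, and every solution of (1) is a fixed point. When all $\omega_i$ are equal, we write $\omega$ for their value.

**Definition 2.2** Method 2.1 is *convergent* for $(A,B)$ if, for every $q$, problem (1) has a unique solution and the iterates tend to it R-linearly from every $s^0$.

**Definition 2.3** A *normal form* of $(A,B)$ is a pair
$$P_1AP_2=D-C,\qquad P_1BD_B^{-1}D_AP_2=D-N,$$
where $P_1,P_2$ are positive diagonal matrices and $D=\operatorname{diag}(d_i)=P_1D_AP_2$. Thus $C=(c_{ij})$ and $N=(n_{ij})$ have zero diagonals.

Substitute $x=P_2\tilde x$ and $y=D_B^{-1}D_AP_2\tilde y$ in (3) and multiply by $P_1$. The result is (3) for the normal form, with the same $\Omega$. We therefore work with normal forms and omit the tildes.

**Definition 2.4** Let $0<\tau\le\rho<1$.

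(a) The pair $(A,B)$ belongs to $\mathcal D(\rho,\tau)$ if it has a normal form with $C=C^T$, $|N|\le|C|$, $c_{ij}n_{ij}\ge0$ for $i>j$, and
$$\sum_j|c_{ij}|\le\rho d_i,\qquad\sum_j\max\{|n_{ij}|,|n_{ji}|\}\le\tau d_i\qquad\text{for all } i.$$

(b) The pair belongs to $\mathcal S(\rho,\tau)$ if it has a normal form with $C=C^T$ and
$$2\operatorname{nr}(D^{-1/2}C_LD^{-1/2})\le\rho,\qquad\|D^{-1/2}ND^{-1/2}\|\le\tau.$$

When $C=C^T$, the triangle inequality gives $2\operatorname{nr}(D^{-1/2}C_LD^{-1/2})\le\rho_A$. So any $\rho\ge\rho_A$ satisfies the first bound in (b).

## 3 Main results

Fix a normal form and a splitting $C=G+R$, where $G=(g_{ij})$ is symmetric and both terms have zero diagonal. Let $(x^*,y^*)$ be a solution, and put
$$p^k=x^k-x^*,\qquad w^k=y^*-y^k,\qquad E_k^2=\sum_id_i\big((p_i^k)^2+(w_i^k)^2\big).$$
By (3),
$$\Omega^{-1}p^{k+1}+(I-\Omega^{-1})p^k+w^{k+1}=v^k+z^k, \tag{4}$$
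where
$$Dv^k=G_Lp^{k+1}+G_L^Tp^k,\qquad Dz^k=R_Lp^{k+1}+R_Up^k+Nw^k.$$

Let $f_i^k=y_i^*x_i^k\ge0$ and $\hat f_i^k=x_i^*y_i^k\ge0$. Then $p_i^lw_i^k=f_i^l+\hat f_i^k-x_i^ly_i^k$ for all $k,l$. Hence
$$p_i^kw_i^k=f_i^k+\hat f_i^k\ge0,\qquad p_i^lw_i^k\le f_i^l+\hat f_i^k. \tag{5}$$
For $0<\theta\le1$ it follows that
$$(p_i^{k+1}-\theta^2p_i^k)\,w_i^{k+1}\ge f_i^{k+1}-\theta^2f_i^k. \tag{6}$$
This is a complementarity form of the weighted off-by-one inequality of Lessard, Recht and Packard [10]. We also use the semi-axes of the ellipses in Young's theory of overrelaxation [15]:
$$\mu_i=\frac1{\omega_i}\Big(\theta+\frac{\omega_i-1}\theta\Big),\qquad\nu_i=\frac1{\omega_i}\Big(\theta-\frac{\omega_i-1}\theta\Big). \tag{7}$$
At $\theta=1$ we have $\mu_i=1$ and $\nu_i=2/\omega_i-1$.

The symmetric part $G$ enters through the following factorization.

**Lemma 3.1** *There are real matrices $X,Y$ with*
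$$G_L=X^TY,\qquad X^TX+Y^TY=\operatorname{diag}(d_ig_i) \tag{8}$$
*in each of the following cases:*

(a) $g_i=d_i^{-1}\sum_j|g_{ij}|$ *for all $i$;*

(b) $g_i=\rho>0$ *for all $i$, where* $\rho\ge2\operatorname{nr}(D^{-1/2}G_LD^{-1/2})$.

*Proof* (a) Give $X$ and $Y$ one row for each pair $i>j$. The row of $X$ has $|g_{ij}|^{1/2}$ in position $i$. The row of $Y$ has $\operatorname{sign}(g_{ij})|g_{ij}|^{1/2}$ in position $j$. All other entries are zero.

(b) Apply Lemma 2.1 to $M=D^{-1/2}G_LD^{-1/2}$. The entrywise real part of the block matrix is again positive semidefinite, so it equals $(X_0\ Y_0)^T(X_0\ Y_0)$ with real $X_0,Y_0$. Take $X=X_0D^{1/2}$ and $Y=Y_0D^{1/2}$. ∎

The next lemma is the energy inequality behind all our convergence results.

**Lemma 3.2** *Suppose (8) holds. Let $0<\theta\le1$, $\alpha,\zeta>0$, $\beta_i\ge0$ and $\ell_i$ be such that $\mu_i>0$ and*
$$\alpha g_i\le\ell_i\le\min\{\zeta\mu_i^2,\ 2\nu_i-\beta_i\},\qquad\beta_i+\max\{g_i/\alpha,\ \mu_i-\nu_i\}\le1/\zeta \tag{9}$$
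*for all $i$. Let $\pi_i^k\ge0$ satisfy $(z_i^k)^2\le\beta_i\pi_i^k$. Then there are numbers $V_k\ge0$ such that*
$$V_{k+1}+\sum_id_i\Big[(\ell_i-\alpha g_i)(p_i^{k+1})^2+2\zeta\theta\mu_ip_i^{k+1}w_i^{k+1}+\zeta\theta^2(w_i^{k+1})^2\Big]\le\theta^2\Big(V_k+\sum_id_i\pi_i^k\Big). \tag{10}$$
*Moreover $V_0\le K_0E_0^2$, where $K_0=\max_i(2\mu_i+1)(1+\zeta\nu_i)$.*

*Proof* Put $\lambda=\sqrt{1+\alpha^2}-\alpha\in(0,1)$, so that $1/\lambda=\lambda+2\alpha$. Define
$$e_i=1+\zeta(\nu_i-\beta_i),\qquad m_i=\tfrac12(\mu_ie_i-\ell_i),\qquad\chi_i=\theta(e_i-\zeta\mu_i).$$
With $Q(a,b)=\|a-\lambda\theta b\|^2/(2\lambda)$, set
$$V_k=Q(Xp^k,Yp^k)+\sum_id_i\Big[\big(m_i-\tfrac12\lambda g_i\big)(p_i^k)^2+\chi_if_i^k\Big].$$
We omit the index $i$ in scalar calculations.

*Step 1: bounds for $V_k$.* The second condition in (9) gives $e\ge\zeta\mu>0$, so $\chi\ge0$. Let $\psi=1/\zeta-\beta\ge g/\alpha$. Then $e=\zeta(\psi+\nu)$. Since $\zeta\mu^2\ge\ell$ and $2\nu\ge\beta+\ell$,
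$$(\mu e)^2\ge\ell\zeta(\psi+\nu)^2\ge\ell\zeta(\psi+\beta)(\psi+\ell)=\ell(\ell+\psi).$$
The function $\sqrt{\ell(\ell+\psi)}-\ell$ is nondecreasing in $\ell\ge0$ and in $\psi\ge0$. At $\ell=\alpha g$, $\psi=g/\alpha$ it equals $\lambda g$. Thus $2m\ge\lambda g$, and $V_k\ge0$.

For the upper bound, (8) gives $Q(Xp,Yp)\le\lambda^{-1}\sum_id_ig_ip_i^2$. Also
$$g/\lambda+m-\tfrac12\lambda g=2\alpha g+\tfrac12\lambda g+m\le2\ell+2m\le2\mu e.$$
By (5), $\chi f^0\le e\big((p^0)^2+(w^0)^2\big)$. As $e\le1+\zeta\nu$, we obtain $V_0\le K_0E_0^2$.

*Step 2: one component.* Write $p=p^k$, $p'=p^{k+1}$, $w=w^{k+1}$, and drop the superscript of $v^k,z^k,\pi^k$. Put
$$u=\tfrac12(p'/\theta+\theta p),\qquad\delta=\tfrac12(p'/\theta-\theta p),\qquad t=\zeta(v+z-\beta\delta).$$
By (7), equation (4) becomes $\mu u+\nu\delta+w=v+z$. From $z^2\le\beta\pi$ we get $\pi\ge2(t+\delta)z-\beta(t+\delta)^2$. Using (9), we find
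$$\begin{aligned}
\pi+2(t+\delta)v-\frac g\alpha t^2
&\ge2\delta(v+z)-\beta\delta^2+2t(v+z-\beta\delta)-t^2/\zeta\\
&=2\delta(\mu u+\nu\delta+w)-\beta\delta^2+\zeta\big(\mu u+(\nu-\beta)\delta+w\big)^2\\
&\ge\ell(u^2+\delta^2)+2\mu e\,u\delta+2\zeta\mu(u+\delta)w+\zeta w^2+2(e-\zeta\mu)\delta w.
\end{aligned}$$
In the last line only the coefficients of $u^2$ and $\delta^2$ were lowered. They were $\zeta\mu^2$ and $2\nu-\beta+\zeta(\nu-\beta)^2$.

Now $\theta(u+\delta)=p'$, $4\theta^2u\delta=p'^2-\theta^4p^2$ and $2\theta\delta=p'-\theta^2p$. Multiplying by $\theta^2$ and applying (6) gives
$$\theta^2\Big(\pi+2(t+\delta)v-\frac g\alpha t^2\Big)\ge\ell p'^2+m(p'^2-\theta^4p^2)+2\zeta\theta\mu p'w+\zeta\theta^2w^2+\chi(f^{k+1}-\theta^2f^k). \tag{11}$$

*Step 3: summation.* The letters $p,p',t,v$ now denote vectors. Since $Dv=X^TYp'+Y^TXp$, (8) yields
$$2t^TDv=2(Xt)^TYp'+2(Yt)^TXp\le\alpha\big(\|Yp'\|^2+\|Xp\|^2\big)+\alpha^{-1}\sum_id_ig_it_i^2.$$
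Therefore the left sides of (11), summed with the weights $d_i$, are at most $\theta^2\sum_id_i\pi_i+T$, where
$$T=\alpha\theta^2\big(\|Yp'\|^2+\|Xp\|^2\big)+\theta(p'-\theta^2p)^TDv.$$
Expanding the squares shows that, for any vectors $a,a',b$,
$$\alpha\theta^2\|b\|^2+\theta(a'-\theta^2a)^Tb=\theta^2Q(b,a)-Q(a',b)+\alpha\|a'\|^2+\tfrac\lambda2\big(\|a'\|^2-\theta^4\|a\|^2\big).$$
Add this identity for $(a,a',b)=(Yp,Yp',Xp)$ and for $(a,a',b)=(Xp,Xp',Yp')$. The result is
$$T=\theta^2Q(Xp,Yp)-Q(Xp',Yp')-(1-\theta^2)Q(Yp',Xp)+\sum_id_ig_i\Big[\alpha p_i'^2+\tfrac\lambda2(p_i'^2-\theta^4p_i^2)\Big].$$
Discard the third term, which is nonpositive, and compare with the weighted sum of the right sides of (11). Since $m_i-\frac12\lambda g_i\ge0$ and $\theta^4\le\theta^2$, we obtain (10). ∎

We now state the general criterion. Choose a nonnegative matrix $H=(h_{ij})$ with zero diagonal, and numbers $\kappa_j\ge0$, such that $R=(r_{ij})$ and $N$ satisfy
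$$|r_{ij}|\le h_{ij},\quad|n_{ij}|\le\kappa_jh_{ij}\quad(i\ne j),\qquad r_{ij}n_{ij}\ge0\quad(i>j). \tag{12}$$
Every pair admits such a choice, for instance with $G=C_L+C_L^T$. Put
$$g_i=\frac1{d_i}\sum_j|g_{ij}|,\qquad\sigma_i=\frac1{d_i}\max\Big\{\sum_jh_{ij},\ \sum_jh_{ji}\Big\}.$$

**Theorem 3.1** *Suppose (12) holds. Suppose there are $\theta\in(0,1]$ and $\alpha,\gamma,\zeta,\epsilon>0$ such that, for all $i$, $\mu_i>0$ and*
$$\begin{aligned}
\alpha g_i+\gamma\sigma_i+\epsilon&\le\min\{\zeta\mu_i^2,\ 2\nu_i-\sigma_i/\gamma\},\\
\gamma\kappa_i^2\sigma_i+\epsilon&\le\zeta\theta^2,\\
\sigma_i/\gamma+\max\{g_i/\alpha,\ \mu_i-\nu_i\}&\le1/\zeta.
\end{aligned} \tag{13}$$
*Then Method 2.1 is convergent. For every $q$, every $s^0$ and every $k\ge1$,*
$$E_k^2\le\frac K\epsilon\,\theta^{2k}E_0^2,\qquad K=K_0+\zeta\big(1+\max_i\mu_i^2\big). \tag{14}$$

*Proof* First let $q$ be such that a solution exists. Put
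$$F_j^k=(p_j^k)^2+2\kappa_jf_j^k,\qquad\hat F_j^k=\kappa_j^2(w_j^k)^2+2\kappa_j\hat f_j^k.$$
Both are nonnegative, and $F_j^k+\hat F_j^k=(p_j^k+\kappa_jw_j^k)^2$ by (5).

Fix $i$. Let $l=k+1$ for $j<i$ and $l=k$ for $j>i$. Then
$$(r_{ij}p_j^l+n_{ij}w_j^k)^2\le h_{ij}^2(F_j^l+\hat F_j^k).$$
For $j>i$ the cross term is bounded by the first relation in (5). For $j<i$ it is bounded by the second, because $0\le r_{ij}n_{ij}\le\kappa_jh_{ij}^2$. The Cauchy–Schwarz inequality now gives $(z_i^k)^2\le\beta_i\pi_i^k$ with
$$\beta_i=\sigma_i/\gamma,\qquad d_i\pi_i^k=\gamma\sum_jh_{ij}(F_j^l+\hat F_j^k).$$
Thus Lemma 3.2 applies with $\ell_i=\alpha g_i+\gamma\sigma_i+\epsilon$. Define
$$W_k=\gamma\sum_{i<j}h_{ij}F_j^k+\gamma\sum_{i,j}h_{ij}\hat F_j^k,\qquad W_k'=\gamma\sum_{i>j}h_{ij}F_j^k.$$
Then $\sum_id_i\pi_i^k=W_k+W_{k+1}'$, and the column sums of $H$ give
$$W_k+W_k'\le\sum_jd_j\gamma\sigma_j(p_j^k+\kappa_jw_j^k)^2. \tag{15}$$

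By (13), $(\zeta\theta\mu_i)^2=\zeta\mu_i^2\cdot\zeta\theta^2\ge(\gamma\sigma_i\kappa_i)^2$. Since $p_i^{k+1}w_i^{k+1}\ge0$, the bracket in (10) is at least
$$\gamma\sigma_i(p_i^{k+1}+\kappa_iw_i^{k+1})^2+\epsilon\big((p_i^{k+1})^2+(w_i^{k+1})^2\big).$$
Combining this with (10), (15) and $\theta^2W'_{k+1}\le W'_{k+1}$, we obtain
$$V_{k+1}+W_{k+1}+\epsilon E_{k+1}^2\le\theta^2(V_k+W_k).$$
Also $\gamma\sigma_j(1+\kappa_j^2)\le\zeta(\mu_j^2+1)$, so $V_0+W_0\le KE_0^2$ by (15). This proves (14).

If $\theta=1$, halve $\epsilon$ and decrease $\zeta$ slightly. All the inequalities in (13) become strict, so they persist for some $\theta<1$. In every case, therefore, the iterates tend R-linearly to $(x^*,y^*)$. Any other solution is a fixed point and must equal $(x^*,y^*)$. Lemma 2.2 then gives existence for all $q$. ∎

**Corollary 1** *Method 2.1 is convergent in each of the following cases.*

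(a) *With $\bar\nu_i=\min\{1,2/\omega_i-1\}$, the matrix $\operatorname{diag}(\bar\nu_i)D_A-|L_A+U_A|$ is an $M$-matrix, and*
$$\frac{|b_{ij}|}{b_{jj}}\le\bar\nu_j^{-1/2}\,\frac{|a_{ij}|}{a_{jj}}\quad(i\ne j),\qquad a_{ij}b_{ij}\ge0\quad(i>j).$$

(b) *Condition (12) holds, and there are $0<\sigma\le\rho<1$ such that $g_i+\sigma_i\le\rho$, $\sigma_i\le\sigma$, $\kappa_i^2\sigma_i<1$ and $\omega_i<2/(1+\sqrt{\rho\sigma})$ for all $i$.*

*Proof* (a) Call the $M$-matrix $M$, and choose $u,v>0$ with $M^Tu>0$ and $Mv>0$. Use the normal form with $P_1=\operatorname{diag}(u)$ and $P_2=\operatorname{diag}(v)$. Take $G=0$, $H=|C|$ and $\kappa_j=\bar\nu_j^{-1/2}$. Then $\sigma_i<\bar\nu_i$, so (13) holds with $\theta=\alpha=\gamma=\zeta=1$ and small $\epsilon$.

(b) Take $\theta=1$ and $\alpha=\gamma=\zeta=\sqrt{\sigma/\rho}\le1$. Both $\alpha g_i+\gamma\sigma_i$ and $\sigma_i/\gamma$ are at most $\sqrt{\rho\sigma}<\min\{\zeta,\nu_i\}$. Also $(g_i+\sigma_i)/\gamma<1/\zeta$. Hence (13) holds for small $\epsilon$. ∎

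**Remark 3.1** In our notation, [9, Theorem 3.5] assumes the $M$-matrix condition of Corollary 1(a), with all $\omega_i$ on the same side of $1$. For $i<j$ it also assumes equal signs and $|b_{ij}|/b_{jj}\le\omega_j|a_{ij}|/a_{jj}$. Its proof drops the strictly lower part of $B$, and so applies to upper triangular $B$. Corollary 1(a) contains that case, because $\omega_j^2\bar\nu_j\le\omega_j(2-\omega_j)\le1$.

Without a restriction on the lower part of $B$, the statement in [9] fails. The data
$$A=\begin{pmatrix}1&-1/2\\0&1\end{pmatrix},\quad B=\begin{pmatrix}1&-3/4\\-2/3&1\end{pmatrix},\quad q=\begin{pmatrix}7/2\\-13/3\end{pmatrix},\quad\phi_1=\tfrac32I,\quad\phi_2=I$$
satisfy all its hypotheses. However, (3) has an orbit with $x_1=y_2=0$ on which $(x_2,y_1)$ alternates between $(5,3)$ and $(1,1)$.

By the triangle inequality, the majorant in [9, Theorem 3.4] dominates the one obtained on replacing $B$ by $D_B$. So for constant $\omega$ that theorem also requires (2), by [13, Theorem 5.2].

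We turn to the class $\mathcal D(\rho,\tau)$. Although $C$ is symmetric, we move a part of it into $R$, so that it is estimated together with $N$. For $0<\eta\le1$ put
$$h_{ij}=\eta\max\{|n_{ij}|,|n_{ji}|\},\qquad r_{ij}=\operatorname{sign}(c_{ij})h_{ij},\qquad G=C-R,\qquad\kappa_j=1/\eta.$$
Then $G$ is symmetric, $|G|+H=|C|$, and (12) holds. Moreover
$$g_i+\sigma_i\le\rho,\qquad\sigma_i\le\eta\tau,\qquad\kappa_i^2\sigma_i\le\tau/\eta. \tag{16}$$

**Theorem 3.2** *Suppose $(A,B)\in\mathcal D(\rho,\tau)$. Then Method 2.1 is convergent if*
$$0<\omega_i<\frac2{1+\rho\tau}\qquad\text{for all } i.$$

*Proof* Take $\theta=1$, so that $\nu_i>\rho\tau$. Choose $\eta$ with $\rho\tau<\eta<\min\{1,\nu_1,\dots,\nu_n\}$. Put $\alpha=\gamma=\tau$ and $\zeta=\tau/\rho\le1$. By (16), $\sigma_i/\gamma\le\eta<\nu_i$, and
$$\alpha g_i+\gamma\sigma_i\le\rho\tau<\min\{\zeta,\ 2\nu_i-\sigma_i/\gamma\},\qquad\gamma\kappa_i^2\sigma_i\le\tau^2/\eta<\zeta.$$
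Also $(\sigma_i+g_i)/\tau\le1/\zeta$ and $\sigma_i/\gamma+1-\nu_i<1\le1/\zeta$. So (13) holds for small $\epsilon$. ∎

**Corollary 2** *Suppose $A$ is a symmetric $H_+$-matrix and $0<\kappa\le1$. Suppose $|b_{ij}|/b_{jj}\le\kappa|a_{ij}|/a_{jj}$ for $i\ne j$, and $a_{ij}b_{ij}\ge0$ for $i>j$. Then Method 2.1 is convergent if $0<\omega_i<2/(1+\kappa\rho_A^2)$ for all $i$.*

*Proof* For $\rho_A<\rho<1$ there is $v>0$ with $|L_A+U_A|v\le\rho D_Av$. The choice $P_1=P_2=\operatorname{diag}(v)$ shows that $(A,B)\in\mathcal D(\rho,\kappa\rho)$. Apply Theorem 3.2 with $\rho$ close to $\rho_A$. ∎

In the next result the sparsity patterns and signs of $A$ and $B$ are unrelated.

**Theorem 3.3** *Suppose $(A,B)\in\mathcal S(\rho,\tau)$ and $\rho^2+\tau^2<1$. Then Method 2.1 is convergent if*
$$0<\omega_i<\frac2{1+\rho\tau/\sqrt{1-\tau^2}}\qquad\text{for all } i.$$

*Proof* Since $\tau\le\rho$, we have $\tau^2\le\rho\tau/\sqrt{1-\tau^2}$. So we can choose $t\in(\tau^2,1-\rho^2)$ close enough to $\tau^2$ that
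$$\beta=\max\big\{t,\ \rho\sqrt{t/(1-t)}\big\}<2/\omega_i-1\qquad\text{for all } i.$$
Take $G=C$ and $g_i=\rho$, as permitted by Lemma 3.1(b). Put $\beta_i=\beta$, $\zeta=t/\beta\le1$ and $\alpha=\zeta\rho/(1-t)$. Then $\beta+\rho/\alpha=1/\zeta$. At $\theta=1$ we also have
$$\alpha\rho<\zeta\mu_i^2,\qquad\alpha\rho\le\beta<2\nu_i-\beta,\qquad\beta+\mu_i-\nu_i<1/\zeta,\qquad\tau^2/\beta<\zeta\theta^2.$$
By continuity there are $\theta<1$ and $\epsilon>0$ such that $\mu_i>0$, (9) holds with $\ell_i=\alpha\rho+\epsilon$, and $\tau^2/\beta+\epsilon\le\zeta\theta^2$.

Let $\pi_i^k=(z_i^k)^2/\beta$ and $W_k=(\tau^2/\beta)\sum_id_i(w_i^k)^2$. Since $Dz^k=Nw^k$, the norm bound on $N$ gives $\sum_id_i\pi_i^k\le W_k$. By (5) and (10),
$$V_{k+1}+W_{k+1}+\epsilon E_{k+1}^2\le\theta^2(V_k+W_k).$$
Hence $E_k=O(\theta^k)$. Uniqueness and existence follow as in Theorem 3.1. ∎

The following theorem shows that neither range can be enlarged.

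**Theorem 3.4** *Let $0<\tau\le\rho<1$ and $\Omega=\omega I$.*

(a) *If $\omega\ge2/(1+\rho\tau)$, then $\mathcal D(\rho,\tau)$ contains a pair of symmetric $H_+$-matrices for which the iterates fail to converge for some $q$ and $s^0$.*

(b) *The same holds for $\mathcal S(\rho,\tau)$ if $\rho^2+\tau^2<1$ and $\omega\ge2/(1+\rho\tau/\sqrt{1-\tau^2})$.*

(c) *If $\rho^2+\tau^2\ge1$, then $\mathcal S(\rho,\tau)$ contains a pair for which (1) has two distinct solutions for some $q$.*

*Proof* We prove (a) and (b) together. If $\omega>2$, take $n=1$, $A=B=1$, $q=-1$ and $s^0=0$. Then $x^k$ alternates between $0$ and $\omega$.

Let $\omega\le2$ and $\nu=2/\omega-1$. Put $a=0$ in case (a), $a=\tau^2$ in case (b), and $b=\nu(1-a)/\rho\ge0$. Take $A=I-C$ and $B=I-N$, where
$$C=\rho\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix},\qquad N=\begin{pmatrix}-aJ&bI_2\\bI_2&aJ\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
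In case (a) we have $b\le\tau$, so the pair lies in $\mathcal D(\rho,\tau)$. In case (b) we have $b\le\tau\sqrt{1-\tau^2}$, so $\|N\|=\sqrt{a^2+b^2}\le\tau$. Also $2\operatorname{nr}(C_L)=\rho$, so the pair lies in $\mathcal S(\rho,\tau)$. In this case $a+b\le\sqrt2\,\tau<1$. Thus in both cases $A$ and $B$ are symmetric and strictly diagonally dominant.

Let $x^*=(0,0,1,1)^T$, $y^*=(1,1,0,0)^T$ and $q=By^*-Ax^*$. Consider
$$x^k=\big(1+(-1)^k(1-a)\big)x^*,\qquad y^k=\big(1+(-1)^k\rho\big)y^*.$$
These pairs are nonnegative and complementary. The first two rows of (4) reduce to $\rho=\rho(1-a)+a\rho$, and the last two reduce to $\nu(1-a)=b\rho$. So they form an orbit of period two.

(c) Put $\tau'=\sqrt{1-\tau^2}\le\rho$. Take $A=I-C$ and $B=I-N$ with
$$C=\tau'\,J\otimes\begin{pmatrix}-\tau'&\tau\\\tau&\tau'\end{pmatrix},\qquad N=\tau\,J\otimes\begin{pmatrix}\tau&\tau'\\\tau'&-\tau\end{pmatrix}.$$
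The $2\times2$ factors are symmetric and orthogonal. Hence $2\operatorname{nr}(C_L)=\tau'$ and $\|N\|=\tau$. For $x=(0,\tau',0,\tau')^T$ and $y=(\tau,0,\tau,0)^T$ we have $Cx=\tau'^2(x+y)$ and $Ny=\tau^2(x+y)$. Thus $Ax+By=0$, and both $(x,0)$ and $(0,y)$ solve (1) with $q=By$. ∎

Finally we measure what the larger range gains. For linear systems, the square-root acceleration by overrelaxation goes back to Young and Kahan [8, 15]. The next theorem determines how the off-diagonal part of $B$ limits it.

**Theorem 3.5** *Let $1/2\le\rho<1$ and $0<\tau\le\rho$. Put $\Delta=1-\rho$ and $\Gamma=\Delta/(\tau+\sqrt\Delta)$.*

(a) *Let*
$$\gamma=\min\{1,4\tau+\sqrt\Delta\},\qquad\mu=\frac{1+\rho}2,\qquad\omega=\frac2{1+\sqrt{1-(1-\gamma^2)\mu^2}}.$$
*For every pair in $\mathcal D(\rho,\tau)$, taken in the normal form of Definition 2.4(a), and for all $q$, $s^0$ and $k$,*
$$E_k\le9\,\Delta^{-3/4}\,(1-\Gamma/48)^k\,E_0.$$

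(b) *For every constant $\omega>0$ there are a pair in $\mathcal D(\rho,\tau)$ and vectors $q$, $s^0$ with $\limsup_kE_k^{1/k}\ge1-19\Gamma$. If $\omega<2/(1+\rho)$, the same example has $\limsup_kE_k^{1/k}\ge1-16\Delta$.*

*Proof* (a) Put $\nu=\gamma\mu$, $\xi=\sqrt{1-\mu^2+\nu^2}\le1$ and $\theta=(\mu+\nu)/(1+\xi)$. Then $\omega=2/(1+\xi)$, and
$$2\theta/\omega=\mu+\nu,\qquad2(\omega-1)/(\omega\theta)=\mu-\nu.$$
So (7) gives $\mu_i=\mu$ and $\nu_i=\nu$. We have $\Delta/2\le1-\mu^2\le\Delta$ and $\xi+\nu\le\sqrt\Delta+2\nu\le3\gamma$. Therefore
$$1-\theta\ge\frac{\xi-\nu}2=\frac{1-\mu^2}{2(\xi+\nu)}\ge\frac\Delta{12\gamma}\ge\frac\Gamma{48}.$$
Note that $\theta\ge\max\{\mu/2,\nu\}$. We also have
$$\tau\mu\le\gamma\rho\theta. \tag{17}$$
Indeed, if $\gamma=1$ then $\theta=\mu$. If $\gamma<1$ then $\tau\le\gamma/4\le\gamma\rho\theta/\mu$.

Use (16) with $\eta=\nu/\theta\le1$. Put $\alpha=\gamma$, $\zeta=\gamma/\mu$ and $\epsilon=\gamma\Delta/8$. We check the three conditions in (13).

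- By (17), $\sigma_i/\gamma\le\mu\tau/\theta\le\nu$. Also $\zeta\mu^2=\nu$ and $\gamma(g_i+\sigma_i)\le\nu-\gamma\Delta/2$. This gives the first condition.
- By (17), $\gamma\kappa_i^2\sigma_i\le\tau\theta/\mu\le\gamma\rho\theta^2/\mu^2=\zeta\theta^2-\gamma\Delta\theta^2/(2\mu^2)\le\zeta\theta^2-\epsilon$.
- Both $(\sigma_i+g_i)/\gamma$ and $\sigma_i/\gamma+\mu-\nu$ are at most $\mu/\gamma=1/\zeta$.

Since $\zeta\nu\le1$ and $\zeta\le4/3$, we have $K\le9$. Also $\epsilon\ge\Delta^{3/2}/8$. The estimate follows from (14).

(b) If $\omega\ge2/(1+\rho\tau)$, use Theorem 3.4(a). Otherwise take
$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad B=I,\qquad x^*=(1,1)^T,\qquad y^*=0,\qquad q=-Ax^*.$$
Let $z,z'$ be the roots of $z^2-\omega\rho z+\omega-1=0$, with $|z'|\le|z|$. Both lie in the open unit disc, since $|\omega-1|<1$ and $\omega\rho<1+(\omega-1)$. For small $c>0$, the errors
$$p^k=c\operatorname{Re}\big(z^{2k}(1,z)^T\big),\qquad w^k=0$$
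satisfy (4) and keep $x^k$ positive. They therefore describe an orbit with $\limsup_kE_k^{1/k}=|z|^2$.

We have $(1-z)(1-z')=\omega\Delta\le2\Delta$, so $1-|z|\le\sqrt{2\Delta}$. If $\omega\le1$, then $z'\le0$. If $\omega>1$, then
$$|z'|\le\sqrt{\omega-1}\le\omega/2<1/(1+\rho\tau)\le1-\tau/4.$$
In both cases $|1-z'|\ge\tau/4$, so $1-|z|\le8\Delta/\tau$. The two bounds give
$$1-|z|^2\le2(1-|z|)\le2(8+\sqrt2)\Gamma\le19\Gamma.$$
If $\omega<2/(1+\rho)$, the second bound holds with $\tau$ replaced by $1$. This gives $1-|z|^2\le16\Delta$. ∎

## 4 Numerical examples

We evaluate the bounds on the two test families of [9]. The values come from closed formulas; no new computer runs are reported. Let $n=m^2$ and
$$A=4I-I\otimes T-T\otimes I,\qquad B=(4+\delta_2)I-I\otimes T,$$
where $T$ has order $m$ and $\delta_2\ge0$.

**Example 1** Let $T=\operatorname{Tridiag}(1,0,1)$, and let $v$ be its Perron vector. Take $P_1=P_2=\operatorname{diag}(v\otimes v)$. Then $C$ and $N$ are symmetric and $0\le N\le C$. Their row sums equal $\rho d_i$ and $\tau d_i$, where
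$$\rho=\rho_A=\cos\frac\pi{m+1},\qquad\tau=\frac{2\rho}{4+\delta_2}.$$
Hence $(A,B)\in\mathcal D(\rho,\tau)$.

**Example 2** Let $T=\operatorname{Tridiag}(1.5,0,0.5)$. A positive diagonal similarity turns $T$ into $\frac{\sqrt3}2\operatorname{Tridiag}(1,0,1)$. As in Example 1, the pair lies in $\mathcal D(\rho,\tau)$, now with $\rho=\rho_A=\frac{\sqrt3}2\cos\frac\pi{m+1}$ and $\tau=2\rho/(4+\delta_2)$.

**Table 1** Upper bounds for $\omega$, rounded to three decimals

| Example | $\delta_2$ | $n$ | Bound (2) | Theorem 3.2 | $\omega$ used in [9] |
|---|---|---|---|---|---|
| 1 | 0 | 100 | 1.021 | 1.370 | 1.389 |
| 1 | 0 | 2500 | 1.001 | 1.335 | 1.389 |
| 1 | 4 | 100 | 1.021 | 1.626 | 1.220 |
| 1 | 4 | 2500 | 1.001 | 1.601 | 1.220 |
| 2 | 4 | 100 | 1.092 | 1.706 | 1.190 |
| 2 | 4 | 2500 | 1.073 | 1.685 | 1.190 |

For $\delta_2=4$ we have $\rho\tau<1/4$. Theorem 3.2 therefore proves convergence with the parameters of [9, Tables 2 and 3] for every $m$, $q$ and $s^0$. The value used in [9, Table 1] is slightly above our bound and is not covered.

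For these matrices the new interval cannot be extended without using the ordering of the unknowns. Indeed, put the grid in red–black order and take $\omega=2/(1+\rho\tau)$. Choose $y^*$ positive on the red points and $x^*$ positive on the black points. For small $c>0$, equation (4) has the periodic solution with $p_i^k=c(-1)^k$ on the black points, $w_i^k=-c\rho(-1)^k$ on the red points, and all other errors zero.

## 5 Conclusion

An energy inequality extends the convergence theory of the Gauss–Seidel type projected fixed-point method beyond $\omega<2/(1+\rho_A)$. It gives a criterion that does not need symmetry, and the exact relaxation ranges on the classes $\mathcal D(\rho,\tau)$ and $\mathcal S(\rho,\tau)$. On $\mathcal D(\rho,\tau)$ with $\rho\ge1/2$ it also gives the optimal order of the worst-case rate. We have not determined the exact ranges for $\tau>\rho$, or whether the domination and sign assumptions in Theorem 3.2 can be removed.
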